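# A Short Proof of Conformal Coverage for Semi-Functional Partial Linear Regression Under β-Mixing Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allohibi proved that a buffered split conformal interval for the semi-functional partial linear model has coverage at least $1-\alpha-\Delta_n$ under geometric β-mixing, where $\Delta_n$ is a sum of seven terms. We give a one-page proof. After the $\tau$ neighbours on each side of a calibration point are deleted, that point is almost exchangeable with the test point. The deletion moves each remaining rank by at most $2\tau$, so the classical rank count bounds the coverage loss by $2\tau/(n_2+1)+6\beta(\tau+1)$, where $n_2$ is the calibration size. For a suitable $\tau$, this is eventually smaller than the sum of two of the seven terms. The proof uses no estimation theory, concentration inequality or switch coefficient, and it uses stationarity only through equality of the marginal laws.

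**Keywords:** conformal prediction; semi-functional partial linear regression; β-mixing dependence; ranks; marginal coverage

**MSC:** 62G15; 62M10; 62R10

## 1. Introduction

The semi-functional partial linear model (SFPLM) of Aneiros-Pérez and Vieu [1] explains a real response by a linear effect of a vector $X_i$ and a nonparametric effect of a curve $W_i$:

$$Y_i=X_i^\top\beta_0+m(W_i)+\varepsilon_i. \tag{1}$$

Split conformal prediction [2,3] turns any fit of this model into a prediction interval. Its usual justification is exchangeability, which fails for time series. Allohibi [4] studied an interval $\widehat C_n$ whose training, calibration and test data are separated by buffers. The main theorem of that paper states that, under geometric β-mixing,

$$\mathbb P\big(Y_{n+1}\in\widehat C_n(X_{n+1},W_{n+1})\big)\ \ge\ 1-\alpha-\Delta_n \tag{2}$$

for all large $n$, with $\Delta_n$ as in (4) below. The proof compares the fitted score with an ideal score, using five lemmas and three uniform convergence theorems.

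Several general approaches to dependent data are available. Barber, Candès, Ramdas and Tibshirani [5] bound the coverage loss by the total variation cost of swapping the test point with each calibration point. For a time series this cost can be large, because the swap separates a point from its neighbours. Oliveira, Orenstein, Ramos and Romano [6] treat β-mixing data by blocking and Bernstein's inequality. Other analyses rely on Markov structure [7], Berry–Esseen bounds for sample quantiles [8], or functional dependence measures [9,10].

The closest work, and the simplest earlier route to (2) that we know, is that of Barber and Pananjady [11]. They delete a window of observations, interchange the two remaining stretches of the series, and measure the resulting change of law by *switch coefficients*. Under geometric mixing they obtain a loss of order $\log n_2/n_2$, with no condition on the accuracy of the fit.

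We combine the swap of [5] with the window deletion of [11]. If the window is deleted on *both* sides of a calibration point, that point can be swapped with the test point while all other data, including the training sample, stay in place. This gives:

(i) a coverage bound for an arbitrary trained score, proved directly from the definition of β-mixing (Theorem 2);

(ii) the main theorem of [4], with the same interval and penalty, under a subset of its hypotheses (Theorem 1).

The contribution is the proof. The order $\log n_2/n_2$ is due to [11], and the fact that marginal validity needs no estimation accuracy is known from [6,11] and acknowledged in [4].

Sections 2 and 3 describe the setting and the procedure. Section 4 states the results, and Section 5 proves them. Section 6 compares the argument with earlier ones, and Section 7 concludes.

## 2. Model, Notation and Assumptions

### 2.1. Data and β-Mixing Dependence

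The observations $Z_i=(X_i,W_i,Y_i)$, $i\ge1$, take values in $\mathbb R^p\times\mathcal H\times\mathbb R$, where $\mathcal H$ is a separable Hilbert space. Write $\mathcal L(U)$ for the law of $U$, and $d_{\rm TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The mixing coefficient at lag $\ell\ge1$ is

$$\beta(\ell)=\sup_{j\ge1}\ \mathbb E\Big[\sup_{A\in\sigma(Z_{j+\ell},Z_{j+\ell+1},\dots)}\big|\mathbb P(A\mid Z_1,\dots,Z_j)-\mathbb P(A)\big|\Big]. \tag{3}$$

### 2.2. Assumptions

Fix $\alpha\in(0,1)$. Throughout, the training size $n_1\ge1$, the calibration size $n_2\ge1$ and the buffer length $g_n\ge0$ satisfy $n_1+n_2+2g_n\le n$. Of the hypotheses of [4] we need only the following, listed under their original labels.

- **(A1)** The sequence $(Z_i)$ is strictly stationary, and $\beta(\ell)\le B_0\rho^\ell$ for some $B_0>0$ and $\rho\in(0,1)$.
- **(C3)** $b_{2,n}=\lceil C_b\log n_2/\log(1/\rho)\rceil$, with $C_b\ge3$.
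- **(C4)** $g_n=\lceil C_g\log n/\log(1/\rho)\rceil$, with $C_g\ge3$.
- **(C5)**, in part: $n_2\to\infty$ as $n\to\infty$.

### 2.3. Penalty Notation

The penalty of [4] is

$$\begin{aligned}\Delta_n={}&C_1\frac{n_2}{b_{2,n}}\beta(b_{2,n})+C_3\sqrt{\frac{b_{2,n}\log n_2}{n_2}}+C_2\,\beta(g_n)\\&+c_mM_S\frac{r_{{\rm pred},n}}{\sigma_{\min}}+c_\sigma M_S\,q_{1-\alpha}\frac{r_{\sigma,n}}{\sigma_{\min}}+\frac1{n_2+1}+\delta_{{\rm good},n}.\end{aligned} \tag{4}$$

Here $C_1,C_2,C_3,c_m,c_\sigma$ are positive constants, and $\sigma_{\min}>0$ is a lower bound for the conditional standard deviation $\sigma(\cdot)$ of the error. The numbers $q_{1-\alpha}$ and $M_S$ are a quantile and a local density bound for $|\varepsilon|/\sigma(W)$. The sequences $r_{{\rm pred},n}$ and $r_{\sigma,n}$ are estimation rates, and $\delta_{{\rm good},n}$ is a sum of failure probabilities [4, Section 4.1]. Their exact forms will not matter: we use only that **every summand of (4) is nonnegative**.

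## 3. The Conformal Prediction Procedure

### 3.1. Data Split and Estimators

The training and calibration indices are

$$\mathcal I_1=\{1,\dots,n_1\},\qquad \mathcal I_2=\{n_1+g_n+1,\dots,n_1+g_n+n_2\},$$

and the test index is $n+1$. Thus at least $g_n$ unused indices lie on each side of $\mathcal I_2$. Put $\mathcal J=\mathcal I_2\cup\{n+1\}$.

From the training data, the procedure of [4] computes a profiled least squares estimate $\widehat\beta$, a kernel estimate $\widehat m$, and a truncated kernel estimate $\check\sigma\ge\sigma_{\min}/2$. We allow any finite-valued measurable estimators computed from $Z_1,\dots,Z_{n_1}$, provided $\check\sigma>0$. In particular, any such convention may be used where a kernel denominator vanishes or a Gram matrix is singular.

### 3.2. Scores, Interval and Ranks

The scores are

$$\widehat S_j=\frac{|Y_j-X_j^\top\widehat\beta-\widehat m(W_j)|}{\check\sigma(W_j)},\qquad j\in\mathcal J.$$

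Let $k_\alpha=\lceil(1-\alpha)(n_2+1)\rceil\le n_2+1$. Let $\widehat q_{1-\alpha}$ be the $k_\alpha$-th smallest calibration score, or $+\infty$ if $k_\alpha=n_2+1$. The interval is

$$\widehat C_n(x,w)=\big\{y:\ |y-x^\top\widehat\beta-\widehat m(w)|\le\widehat q_{1-\alpha}\,\check\sigma(w)\big\}.$$

Define the ranks

$$R_i=\#\{j\in\mathcal J:\ \widehat S_j<\widehat S_i\},\qquad i\in\mathcal J.$$

The test score exceeds $\widehat q_{1-\alpha}$ exactly when at least $k_\alpha$ calibration scores lie strictly below it. Hence, with or without ties,

$$\{Y_{n+1}\notin\widehat C_n(X_{n+1},W_{n+1})\}=\{R_{n+1}\ge k_\alpha\}. \tag{5}$$

Both events are empty when $k_\alpha=n_2+1$.

## 4. Main Theoretical Results

### 4.1. Coverage Bounds

**Theorem 1** (Coverage with the penalty of [4]). *Assume (A1), (C3) and (C4), and put $\kappa=1+C_b/\log(1/\rho)$. For any positive values of the constants in (4),*

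$$\mathbb P\big(Y_{n+1}\in\widehat C_n(X_{n+1},W_{n+1})\big)\ge1-\alpha-\Delta_n$$

*whenever*

$$n_2\ge\max\big\{3,\ \sqrt{12B_0},\ 4\kappa/C_3^2\big\}. \tag{6}$$

*Under (C5), the bound therefore holds for all $n\ge N_0$, where $N_0$ is an index from which (6) holds.*

This contains Theorem 1 of [4], whatever values its unspecified constants take. As in [4], the threshold $N_0$ is determined by the structural constants and the sequence of sample sizes. We deduce the theorem from a sharper bound.

**Theorem 2** (Coverage for an arbitrary fit). *Suppose that the $Z_i$ are identically distributed. For every integer $\tau$ with $0\le\tau\le g_n$,*

$$\mathbb P\big(Y_{n+1}\in\widehat C_n(X_{n+1},W_{n+1})\big)\ \ge\ 1-\alpha-\frac{2\tau}{n_2+1}-6\beta(\tau+1).$$

For independent data, $\tau=0$ recovers the classical bound $1-\alpha$.

### 4.2. Auxiliary Lemmas

The first lemma is the standard restatement of (3) for several blocks (see Yu [12]). We include its proof for completeness.

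**Lemma 1** (Separated blocks). *Let $U_1,\dots,U_r$ be finite blocks of the sequence $(Z_i)$. Suppose that the first index of each block exceeds the last index of the preceding block by at least $\ell$. Then*

$$d_{\rm TV}\big(\mathcal L(U_1,\dots,U_r),\ \mathcal L(U_1)\otimes\dots\otimes\mathcal L(U_r)\big)\le(r-1)\beta(\ell).$$

**Lemma 2** (Swap). *Under the hypotheses of Theorem 2, for every $i\in\mathcal J$ and every integer $k$,*

$$\mathbb P(R_{n+1}\ge k)\le\mathbb P(R_i\ge k-2\tau)+6\beta(\tau+1).$$

## 5. Proofs

**Proof of Lemma 1.** Put $V=(U_1,\dots,U_{r-1})$, and let $\nu$ be the conditional law of $U_r$ given all observations up to the end of $U_{r-1}$. For a measurable set $E$ with sections $E_v$,

$$\mathbb P\big((V,U_r)\in E\big)-\big(\mathcal L(V)\otimes\mathcal L(U_r)\big)(E)=\mathbb E\big[\nu(E_V)-\mathcal L(U_r)(E_V)\big].$$

By (3), the right side is at most $\beta(\ell)$ in absolute value. Taking the product with a common probability measure does not increase $d_{\rm TV}$, so the claim follows by induction on $r$. ∎

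**Proof of Lemma 2.** The case $i=n+1$ is trivial, so let $i\in\mathcal I_2$. Delete the indices $j$ with $0<|j-i|\le\tau$. Let $R_i'$ and $R_{n+1}'$ be the ranks computed among the remaining indices of $\mathcal J$. At most $2\tau$ scores have been removed, so

$$R'_{n+1}\ge R_{n+1}-2\tau,\qquad R_i'\le R_i. \tag{7}$$

Consider the blocks

$$U_1=(Z_j)_{j<i-\tau},\qquad U_2=Z_i,\qquad U_3=(Z_j)_{j\in\mathcal I_2,\ j>i+\tau},\qquad U_4=Z_{n+1},$$

omitting $U_3$ if it is empty. Since $\tau\le g_n$, consecutive blocks are at lag at least $\tau+1$. By Lemma 1, the law of $(U_1,U_2,U_3,U_4)$ is within $3\beta(\tau+1)$ of the product of the block laws. Because $\mathcal L(U_2)=\mathcal L(U_4)$, the law of $(U_1,U_4,U_3,U_2)$ is within the same distance of the *same* product. Therefore

$$d_{\rm TV}\big(\mathcal L(U_1,U_2,U_3,U_4),\ \mathcal L(U_1,U_4,U_3,U_2)\big)\le6\beta(\tau+1). \tag{8}$$

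The training sample lies in $U_1$, since $i-\tau>n_1$. Swapping $U_2$ and $U_4$ thus leaves the estimators unchanged, interchanges $\widehat S_i$ and $\widehat S_{n+1}$, and fixes every other remaining score. So there is a measurable $f$ with

$$R'_{n+1}=f(U_1,U_2,U_3,U_4),\qquad R_i'=f(U_1,U_4,U_3,U_2).$$

By (7) and (8),

$$\begin{aligned}\mathbb P(R_{n+1}\ge k)&\le\mathbb P(R'_{n+1}\ge k-2\tau)\\&\le\mathbb P(R'_i\ge k-2\tau)+6\beta(\tau+1)\\&\le\mathbb P(R_i\ge k-2\tau)+6\beta(\tau+1).\qquad∎\end{aligned}$$

**Proof of Theorem 2.** For any integer $r\le n_2+1$, at most $n_2+1-r$ indices $i\in\mathcal J$ have $R_i\ge r$. This is trivial for $r\le0$. For $r\ge1$, list the scores in nondecreasing order and note that the first $r$ have rank less than $r$.

Let $k\le n_2+1$. Sum Lemma 2 over $i\in\mathcal J$ and apply this count with $r=k-2\tau$:

$$(n_2+1)\,\mathbb P(R_{n+1}\ge k)\le n_2+1-k+2\tau+6(n_2+1)\beta(\tau+1). \tag{9}$$

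Take $k=k_\alpha$, for which $n_2+1-k_\alpha\le\alpha(n_2+1)$, and use (5). ∎

**Proof of Theorem 1.** Apply Theorem 2 with $\tau=\min\{b_{2,n},g_n\}$. By (C3), (C4) and $n\ge n_2$, we have $\rho^\tau\le n_2^{-3}$. Also $b_{2,n}\le\kappa\log n_2$, since $n_2\ge3$. Hence (A1) and (6) give

$$6\beta(\tau+1)\le\frac{6B_0}{n_2^3}\le\frac1{2n_2}\le\frac1{n_2+1}$$

and

$$\frac{2\tau}{n_2+1}\le\frac{2b_{2,n}}{n_2}\le2\sqrt{\frac{\kappa}{n_2}}\sqrt{\frac{b_{2,n}\log n_2}{n_2}}\le C_3\sqrt{\frac{b_{2,n}\log n_2}{n_2}}.$$

The right sides are the sixth and second summands of $\Delta_n$. The other five summands are nonnegative. ∎

## 6. Discussion

### 6.1. Relation to Earlier Proofs

The proof in [4] passes through the ideal score $|\varepsilon|/\sigma(W)$. It must therefore control the estimators uniformly, concentrate an empirical distribution function, and invert it using a density bound. The proof in [6] avoids estimation theory but still needs blocking and concentration. Section 5 has none of these steps.

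The argument of [11] also avoids concentration. Ours is shorter because it moves two observations, whereas theirs moves two stretches of the series. This has three consequences.

1. **No switch coefficients.** In [11], two deletion maps are each defined by two cases. The distance between their laws is bounded by mixing coefficients and then transferred from data to scores (Definitions 1–2 and Propositions 1–2 there). All of this is replaced by (8).
2. **No separate treatment of training.** Trained scores require a further analysis in [11], with a second deletion parameter (Theorem 4 and Corollary 2 there). Here the training sample sits inside the fixed block $U_1$. It is never decoupled from the calibration points in that block.
3. **No shift invariance.** Interchanging stretches compares blocks at different times, so the mixing bound in [11] uses stationarity. Our swap needs only $\mathcal L(Z_i)=\mathcal L(Z_{n+1})$. It applies directly to the buffered design, in which the calibration data followed by the test point need not form a stationary sequence.

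**Remark 1** (The buffers are not the source of the simplification). Suppose that the $Z_i$ are identically distributed, $g_n=0$ and $2\tau<n_2$. Let $\pi$ be the miscoverage probability. Regard the first and last $\tau$ calibration points as buffers. Miscoverage forces the test rank among the remaining points to be at least $k_\alpha-2\tau$. Applying (9) with calibration size $n_2-2\tau$ and $k=k_\alpha-2\tau$ gives

$$(n_2+1-2\tau)\,\pi\le\alpha(n_2+1)+2\tau+6(n_2+1)\beta(\tau+1).$$

Adding $2\tau\pi\le2\tau$ yields $\pi\le\alpha+4\tau/(n_2+1)+6\beta(\tau+1)$.

### 6.2. Sources of the Ingredients

The rank count is the classical conformal argument [2,3]. Averaging total variation costs over swaps is from [5]. That deleting a short window costs only its length in rank is the main idea of [11], where it appears as stability of quantiles.

Removing the neighbours of an observation to make it nearly independent of the rest is an older device. It appears in Chen's Poisson approximation [13], in $h$-block cross-validation [14], and in windowed Good–Turing estimation [15]. A one-sided version underlies the leave-a-window-out jackknife [16]. We have not found the combination in Lemma 2 in earlier work.

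### 6.3. Scope and Limitations

The proof of Theorem 1 bounds the coverage loss by $2\kappa\log n_2/n_2+6B_0n_2^{-3}$ for $n_2\ge3$. Since the fit is arbitrary, this bound also covers principal components estimated from the training sample, and bandwidths or projection dimensions selected from it. These cases lie outside the theorem of [4].

The guarantee is marginal and says nothing about interval length. We do not reprove the uniform estimation rates in Theorems 2–4 of [4], which are separate statements and are not needed for (2). Our numerical constants are larger than those of [11], and we have not tried to optimize them.

## 7. Conclusions

The coverage theorem of [4] follows from the classical conformal rank argument with one change: before a calibration point is swapped with the test point, its neighbours are deleted. The deletion costs $2\tau/(n_2+1)$ and the swap costs $6\beta(\tau+1)$. With $\tau=\min\{b_{2,n},g_n\}$, their sum is at most $\Delta_n$ as soon as (6) holds.
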